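\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ann}{ann}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Note on Quantum Hamming Bound for\\
Translation-Invariant Stabilizer Codes of Length $p^m$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The quantum Hamming bound limits the dimension $K$ of a $q$-ary double
error-correcting code of length $n$ to $O(q^n/n^2)$. We determine how far this
can be lowered for translation-invariant stabilizer codes whose length is a
power of the characteristic $p$ of $\F_q$, when $p\ge5$. Every such code with
$K>1$, degenerate or not, satisfies $K\le q^{n-2}/n^{7/3}$, and equality is
attained whenever $n$ is a power of $q^6$. For any distance $d\ge4$ and
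$p\ge d-1$, with the same symmetry and length assumptions, we prove the bound
with exponent $d-3+1/(d-2)$. The Hamming bound has exponent
$\lfloor(d-1)/2\rfloor$, and BCH codes have exponent $d-2$.

\section{Bounds on Stabilizer Codes}\label{sec:bounds}

Let $q=p^e$ with $p$ prime. An $((n,K,d))_q$ stabilizer code with $K>1$ is
described by an additive code $S\subseteq(\F_q^2)^n$ of size $q^n/K$,
see~\cite{ketkar06}. The code $S$ lies in its trace-symplectic dual $S^\perp$,
which has index $|S|$ in $(\F_q^2)^n$, and no word of $S^\perp\setminus S$ has
fewer than $d$ nonzero coordinates. Thus $d$ denotes a lower bound on the
minimum distance. The stabilizer code is degenerate if $S$ itself has a nonzero
word of weight less than $d$. Two general bounds apply whether or not this
happens. The first is proved in~\cite{rains99}.

\begin{theorem}[Quantum Singleton Bound]\label{th:singleton}
If an $((n,K,d))_q$ code has $K>1$, then $K\le q^{n-2(d-1)}$.
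\end{theorem}

For degenerate codes the second bound was established in stages. Gottesman
treated binary stabilizer codes correcting one or two errors~\cite{gottesman97},
and Ketkar et al.\ treated nonbinary codes with $d=3$~\cite{ketkar06}.
Aly~\cite{aly07} treated nonbinary stabilizer codes with $d=5$, used the result
to bound the length of MDS codes, and sketched an extension to larger $d$. The
general statement is due to Zhang and Chen~\cite{zhang26a,zhang26b}.

\begin{theorem}[Quantum Hamming Bound]\label{th:hamming}
If an $((n,K,d))_q$ code has $K>1$, then
\begin{equation}
K\sum_{i=0}^{\lfloor(d-1)/2\rfloor}\binom ni(q^2-1)^i\le q^n .
\end{equation}
\end{theorem}

For fixed $q$ and $d$ this says that $K=O(q^n/n^{\kappa})$ with
$\kappa=\lfloor(d-1)/2\rfloor$. We call $\kappa$ the exponent. Grishin and
Zabokritskiy~\cite{grishin26} recently proved the strengthened bounds of Yu,
Lai and Oh for all quantum codes. These have the same exponent.

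The closest earlier work on the exponent concerns classical codes over a fixed
field. In large characteristic, extended BCH codes have exponent $d-2$. Dumer
reached $7/3$ for linear codes with $d=5$~\cite{dumer95}, and Yekhanin and Dumer
reached $d-3+1/(d-2)$ for linear codes of any fixed distance~\cite{yekhanin04}.
Yekhanin has since obtained $d-3$ with nonlinear codes~\cite{yekhanin26}. So at
$d=5$ the classical Hamming exponent $2$ is correct for unrestricted codes. For
linear codes in characteristic $p\ge5$, as far as we know, the best exponent has
only been located between $2$ and $7/3$.

We call a stabilizer code \emph{translation-invariant} if $S$ is preserved by an
abelian group of coordinate permutations that is transitive on the coordinates.
This is the case whenever such a group preserves the code space. Examples of
length $p^m$ are stabilizer codes built from extended primitive BCH codes or
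from Reed--Muller codes, and lattice codes with one qudit per cell on a torus
whose sides are powers of $p$.

What is the best exponent for these codes? We show in Section~\ref{sec:main}
that, for length $p^m$ and $p\ge d-1$, it is never below the Yekhanin--Dumer
value $d-3+1/(d-2)$. Section~\ref{sec:length} shows that the resulting bound is
attained exactly for $d=4$ and $d=5$, at infinitely many lengths. The Appendix
shows that for larger $d$ the exponent is off by less than one. We know of no
earlier bound for this class that raises the exponent at $d=5$. We do not
improve the exponent for stabilizer codes without symmetry.

\section{The Exponent Rises to $7/3$ for Distance $d=5$}\label{sec:main}

The bounds above come from linear programming. We instead follow
Berman~\cite{berman67} in viewing an invariant code as a module over a modular
group algebra, and we search for a word of low weight of the form $(g-1)^{d-2}$.
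The final step of the search uses a classical theorem.

\begin{theorem}[Chevalley]\label{th:chevalley}
Any $s$ homogeneous polynomials of degree $\ell\ge1$ in more than $s\ell$
variables over a finite field have a common nontrivial zero over that field.
\end{theorem}
\begin{proof}
See~\cite{chevalley35}.
\end{proof}

The argument is the same for every distance, and it needs only one orbit of the
group. Throughout this section we write
\begin{equation}
\ell=d-2,\qquad \kappa_d=\ell-1+\frac1\ell=d-3+\frac1{d-2}.
\end{equation}

\begin{theorem}[Bound for Invariant Codes]\label{th:main}
Let $q=p^e$, $d\ge4$ and $p\ge d-1$. Consider an $((n,K,d))_q$ stabilizer code
with $K>1$, possibly degenerate. Suppose that its additive code $S$ is preserved
by an abelian group of coordinate permutations that has an orbit of size $p^m$,
where $m\ge1$. Then
\begin{equation}
K\le q^{n-2}\big/p^{\,\kappa_d m}.
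\end{equation}
In particular, for $p\ge5$, a translation-invariant $((n,K,5))_q$ stabilizer
code of length $n=p^m$ with $K>1$ satisfies
\begin{equation}\label{eq:seven}
K\le q^{n-2}\big/n^{7/3}.
\end{equation}
\end{theorem}
\begin{proof}
Let $r=\dim_{\F_p}S$, so that $K=q^n/p^r$. We must show that
$r\ge2e+\kappa_dm$. The abelian group induced on the orbit acts regularly. Call
it $\Gamma$ and identify the orbit with $\Gamma$. The words supported on the
orbit form an $\F_p[\Gamma]$-module $U$, and $C=S^\perp\cap U$ is a submodule.

Suppose first that $C$ has no nonzero word of weight less than $d$. The module
$M=U/C$ embeds in $(\F_q^2)^n/S^\perp$ as a vector space, so $r\ge\dim M$. The
words supported at the identity of $\Gamma$ map onto a subspace $W\subseteq M$
of dimension $2e$. Since $\Gamma$ is a $p$-group, the ring $\F_p[\Gamma]$ is
local and its augmentation ideal $\Delta$ is nilpotent. Let $j\ge0$ be the
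largest integer with $W\cap\Delta^jM\ne0$, and choose a nonzero $a$ in this
intersection. Then $\Delta a\subseteq\Delta^{j+1}M$ meets $W$ trivially, and so
\[
r\ge2e+\dim\Delta a .
\]
For $f\in\F_p[\Gamma]$, the element $fa$ is represented by a word with the same
support as $f$. Hence the annihilator of $a$ is an ideal with no nonzero element
of weight less than $d$. Lemma~\ref{lem:group} below gives
$\dim\F_p[\Gamma]a\ge1+\kappa_dm$. Therefore $\dim\Delta a\ge\kappa_dm$, as
required.

Suppose next that $C$ has a nonzero word of weight at most $d-1=\ell+1$. This
word and all its translates lie in $S$, and their supports cover the orbit.
Choose translates one at a time, each covering a new coordinate, until the orbit
is covered. They are linearly independent, so $r\ge p^m/(\ell+1)$.
Theorem~\ref{th:singleton} also gives $r\ge2e(\ell+1)$. If $m\le2$, the latter
inequality yields $r\ge2e+\ell m$. If $m\ge3$, we combine the two and use
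$p\ge\ell+1\ge3$:
\[
r=\frac r{\ell+1}+\frac{\ell r}{\ell+1}
\ge2e+\frac{\ell p^m}{(\ell+1)^2}
\ge2e+\ell\,3^{m-2}\ge2e+\ell m .
\]
Since $\ell\ge\kappa_d$, the proof is complete.
\end{proof}

For $d=5$ the sum in Theorem~\ref{th:hamming} is at most $n^2q^4/2$. Thus
\eqref{eq:seven} is smaller than the Hamming bound by a factor of at least
$2n^{1/3}/q^2$.

Three lemmas remain to be proved. The first is a bound for classical group
codes, where the weight of an element of $\F_p[\Gamma]$ is the number of its
nonzero coefficients.

\begin{lemma}\label{lem:group}
Let $\ell\ge2$, let $p>\ell$ be prime, and let $\Gamma$ be an abelian group of
order $p^m$. If an ideal $\mathcal C$ of $\F_p[\Gamma]$ has no nonzero element
of weight at most $\ell+1$, then
\[
\dim\F_p[\Gamma]/\mathcal C\ge1+\Big(\ell-1+\frac1\ell\Big)m .
\]
\end{lemma}
\begin{proof}
Put $R=\F_p[\Gamma]/\mathcal C$, and let $B$ be the image of the augmentation
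ideal. Then $B$ is nilpotent and $\dim R=1+\dim B$. An element $g\ne1$ of
$\Gamma$ has order at least $p>\ell$. So $(g-1)^\ell$ has weight $\ell+1$ in
$\F_p[\Gamma]$, and
\begin{equation}\label{eq:nonzero}
(g-1)^\ell\ne0\ \text{ in }R\qquad\text{for all }g\in\Gamma\setminus\{1\}.
\end{equation}
In particular $\Gamma$ embeds in the group $1+B$.

Let $s$ be the dimension of $\ann B=\{w\in B:wB=0\}$. By Lemma~\ref{lem:ideals}
below, $B$ has ideals $I$ and $J$ with $I^\ell=0$, $J^\ell B=0$ and
\begin{equation}\label{eq:budget}
(\ell-1)\codim I+\codim J+s\le\dim B,
\end{equation}
the codimensions being taken in $B$. For any ideal $A$ of $B$, the set
$\Gamma_A=\{g\in\Gamma:g-1\in A\}$ is the kernel of a homomorphism from $\Gamma$
to the group $1+B/A$. Hence its index is at most $p^{\codim A}$.

By \eqref{eq:nonzero} the group $\Gamma_I$ is trivial, so $m\le\codim I$.

For $g\in\Gamma_J$ we have $g^p-1=(g-1)^p\in J^{\ell+1}=0$. Hence $\Gamma_J$ is
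elementary abelian, of some rank $\mu\ge m-\codim J$. Let $g_1,\dots,g_\mu$ be a
basis, and write $g=\prod g_i^{c_i}$ with $c_i\in\F_p$. Then
$g-1\equiv\sum c_i(g_i-1)$ modulo $J^2$. Since $J^{\ell+1}=0$, it follows that
\[
(g-1)^\ell=\Big(\sum_{i=1}^\mu c_i(g_i-1)\Big)^{\ell}\in J^\ell\subseteq\ann B .
\]
In a basis of $\ann B$, this expression is given by $s$ homogeneous polynomials
of degree $\ell$ in $c_1,\dots,c_\mu$. By \eqref{eq:nonzero} they have no common
nontrivial zero. Theorem~\ref{th:chevalley} gives $\mu\le\ell s$, and so
$m\le\codim J+\ell s$.

Substituting the two bounds on $m$ into \eqref{eq:budget}, we obtain
\[
\dim B\ge(\ell-1)\codim I+\frac{\codim J+\ell s}{\ell}\ge(\ell-1)m+\frac m\ell .
\qedhere
\]
\end{proof}

The next lemma is the main step. Its algebras are associative and have no
identity, its ideals are subspaces, and a product of subspaces means the span of
the products of their elements. No grading is assumed.

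\begin{lemma}\label{lem:ideals}
Let $\ell\ge2$, and let $B$ be a finite-dimensional commutative nilpotent
algebra over a field $F$ of characteristic $p>\ell$. Then $B$ has ideals $I$ and
$J$ such that $I^\ell=0$, $J^\ell B=0$ and
\begin{equation}\label{eq:ideals}
(\ell-1)\codim I+\codim J\le\dim(B/\ann B).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $\nu=\dim B$, for all fields of characteristic $p$ at once.
The case $\nu=0$ is trivial. Let $b_1,\dots,b_\nu$ be a basis of $B$, let
$E=F(t_1,\dots,t_\nu)$ be a rational function field, and put $B_E=B\otimes_FE$.
Define the generic element $x$ and a chain of ideals of $B_E$ by
\begin{equation}\label{eq:generic}
x=\sum_{i=1}^\nu t_ib_i,\qquad Z_j=\{w\in B_E:x^jwB_E=0\}\quad(j\ge0).
\end{equation}
Here a factor $x^0$ is omitted, so $Z_0=(\ann B)\otimes_FE$. We first construct
the two ideals over $E$.

The ideal $A=\{w\in B_E:x^\ell w=0\}$ contains $Z_0$, which is nonzero because
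$B$ is nilpotent. So the induction hypothesis applies to the $E$-algebra
$B_E/A$, whose annihilator is $Z_\ell/A$. Taking preimages, we get ideals $I'$
and $J'$ of $B_E$ with
\begin{equation}\label{eq:induction}
\begin{gathered}
x^\ell(I')^\ell=0,\qquad x^\ell(J')^\ell B_E=0,\\
(\ell-1)\codim I'+\codim J'\le\dim(B_E/Z_\ell).
\end{gathered}
\end{equation}
Now set
\[
I=Z_{\ell-2}+xI',\qquad J=Z_{\ell-1}+xJ' .
\]

The ideal $I^\ell$ is the sum of the products $Z_{\ell-2}^{\,b}(xI')^{\ell-b}$
for $0\le b\le\ell$. The product with $b=0$ vanishes by \eqref{eq:induction}.
For $1\le b<\ell$ it lies in $x^{\ell-b}Z_{\ell-2}^{\,b}B_E$, and for $b=\ell$
it lies in $Z_{\ell-2}^{\,\ell-1}B_E$. Both of these vanish by
Lemma~\ref{lem:derivative} below. Thus $I^\ell=0$. In the same way, $J^\ell B_E$
is the sum of $x^\ell(J')^\ell B_E=0$ and of subspaces of
$x^{\ell-b}Z_{\ell-1}^{\,b}B_E$ for $1\le b\le\ell$. These vanish by
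Lemma~\ref{lem:derivative}, so $J^\ell B_E=0$.

To bound the codimensions, let $x$ act by multiplication on $V=B_E/Z_0$. The
kernel of $x^j$ on $V$ is $Z_j/Z_0$. Put $z_j=\dim(Z_j/Z_{j-1})$ for $j\ge1$.
This is the number of Jordan blocks of $x$ on $V$ of size at least $j$, so
$z_1\ge z_2\ge\cdots$. Multiplication by $x^j$ induces an isomorphism
\[
B_E/(Z_j+xB_E)\cong x^jV/x^{j+1}V,
\]
and the right side has dimension $z_{j+1}$. Also
$\dim(xB_E/xI')\le\codim I'$, and similarly for $J'$. Therefore
\[
\codim I\le z_{\ell-1}+\codim I',\qquad \codim J\le z_\ell+\codim J' .
\]
Finally,
\[
(\ell-1)z_{\ell-1}+z_\ell\le z_1+\dots+z_\ell=\dim(Z_\ell/Z_0).
\]
Adding this to the inequality in \eqref{eq:induction} proves \eqref{eq:ideals}
over $E$.

It remains to return to $F$, which we do one variable at a time. Let $L$ be a
field containing $F$, and let $Y$ be a subspace of $B\otimes L(t)$. Let $Y_0$
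consist of the values at $t=0$ of those elements of $Y$ that have no pole there.
Those elements form a saturated submodule of a free module over the discrete
valuation ring $L[t]_{(t)}$, hence a direct summand. So
$\dim_LY_0=\dim_{L(t)}Y$. Evaluation at $t=0$ respects products. Thus each of
the properties of being an ideal, of $Y^\ell=0$, and of $Y^\ell B=0$ passes from
$Y$ to $Y_0$. After $\nu$ such steps, $I$ and $J$ become ideals of $B$ with the
required properties.
\end{proof}

The last lemma lets us trade a factor $x$ for a factor from $Z_j$. The idea of
differentiating at a generic point comes from the classical proof that the
general fibres of a Gauss map are linear, see~\cite{griffiths79}.

\begin{lemma}\label{lem:derivative}
With the notation of \eqref{eq:generic}, let $0\le j<p$. Then
$x^aZ_j^{\,b}B_E=0$ for all $a\ge0$ and $b\ge1$ with $a+b\ge j+1$.
\end{lemma}
\begin{proof}
By dropping factors we may assume that $a+b=j+1$. We use induction on $b$. The
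case $b=1$ is the definition of $Z_j$. Suppose that $x^aZ_j^{\,b}B_E=0$ with
$1\le a\le j$, and let $w_1,\dots,w_{b+1}\in Z_j$. Then
$x^aw_1\cdots w_{b+1}=0$.

The operator $\partial_i=\partial/\partial t_i$ acts on $B_E$ through the
coefficients in the basis $b_1,\dots,b_\nu$. It satisfies the product rule,
because the structure constants lie in $F$, and $\partial_ix=b_i$. Hence
\[
a\,x^{a-1}b_i\,w_1\cdots w_{b+1}
+\sum_{h=1}^{b+1}x^a(\partial_iw_h)\prod_{h'\ne h}w_{h'}=0 .
\]
Every term of the sum lies in $x^aZ_j^{\,b}B_E$, and so is zero. The integer $a$
is nonzero in $F$, since $1\le a<p$. As the $b_i$ span $B_E$, we conclude that
$x^{a-1}Z_j^{\,b+1}B_E=0$.
\end{proof}

The condition on $p$ cannot be removed from Lemma~\ref{lem:group}. The ternary
code with check columns $(1,t,t^2)$, $t\in\F_{3^m}$, is translation-invariant
and has distance at least five with redundancy $1+2m$,
see~\cite[Section~4.1.1]{pavese23}. We leave open whether \eqref{eq:seven} holds
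for stabilizer codes in characteristics $2$ and $3$, and whether the exponent
$7/3$ survives when the group is nonabelian or absent.

\section{Maximal Length of Invariant Codes}\label{sec:length}

Theorem~\ref{th:main} bounds the length of a code in terms of its redundancy. We
now show that this bound is exact for $d=4$ and $d=5$. The underlying classical
parameters are not new: they come from elliptic quadrics and from Dumer's use of
norms~\cite{dumer95}. What we need is a form of these codes that is both
translation-invariant and self-orthogonal. Put $F=\F_{q^2}$.

\begin{lemma}\label{lem:construct}
Let $\Gamma=\F_p^m$ and $n=p^m$, and let $Y$ be an $F$-vector space of dimension
$\rho$. Suppose that $P:\Gamma\to Y$ is a polynomial map of degree at most
$\delta$ such that
\begin{enumerate}
\item[i)] for each $u\in\Gamma$ there is an $F$-linear map $T_u$ with
$P(t+u)=T_uP(t)$ for all $t$;
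\item[ii)] the values of $P$ at any $d-1$ distinct points are linearly
independent over $F$;
\item[iii)] $2\delta<m(p-1)$ and $2\rho<n$.
\end{enumerate}
Then there is a translation-invariant $((n,K,d))_q$ stabilizer code with
$K\ge q^{n-2\rho}>1$.
\end{lemma}
\begin{proof}
Let $D\subseteq F^\Gamma$ consist of the functions $\lambda\circ P$, where
$\lambda$ is an $F$-linear functional on $Y$. Then $\dim D\le\rho$, and $D$ is
translation-invariant by i). By ii) its Euclidean dual has minimum distance at
least $d$. So does its Hermitian dual, which is the conjugate code.

For $f,g\in D$, the function $fg^q$ is given by a polynomial of degree at most
$2\delta$ in the $m$ coordinates over $\F_p$. By iii), each of its monomials has
some exponent less than $p-1$, and therefore sums to zero over $\Gamma$. So $D$
is Hermitian self-orthogonal. The Hermitian construction~\cite{ketkar06} gives a
stabilizer code of dimension $q^{n-2\dim D}$ and distance at least $d$. Its
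additive code is $D$, with one fixed identification $F\cong\F_q^2$ applied in
every coordinate.
\end{proof}

In both subsections, $L$ is the extension of $F$ of degree $j\ge1$, and
$\sigma=|L|=q^{2j}$. Frobenius maps are $\F_p$-linear, so a product of $\delta$
conjugates of $t$ has degree at most $\delta$ in the coordinates of $t$ over
$\F_p$.

\subsection{Single Error-correcting Codes of Distance Four}

\begin{lemma}\label{lem:four}
Let $p\ge3$ and $j\ge1$. Among translation-invariant $((n,K,4))_q$ stabilizer
codes with $n$ a power of $p$, $K>1$ and $K\ge q^{n-6j-2}$, the maximal length
is $q^{4j}$. At this length the bound $K\le q^{n-2}/n^{3/2}$ is attained.
\end{lemma}
\begin{proof}
Theorem~\ref{th:main} gives $n^{3/2}\le q^{6j}$, that is, $n\le q^{4j}$.

For the construction, let $\Gamma$ be the additive group of the quadratic
extension $L_2$ of $L$. Let $N$ and $\Tr$ be the norm and trace to $L$, and put
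\[
P(t)=(1,t,N(t))\in F\times L_2\times L .
\]
Here $\rho=1+3j$, $\delta=2$ and $m=4ej$, so condition iii) holds. Condition i)
follows from $N(t+u)=N(t)+\Tr(u^\sigma t)+N(u)$.

Suppose that $\sum_{i=1}^3a_iP(t_i)=0$ with $a_i\in F$ and distinct $t_i$. By i)
we may take $t_3=0$. If $a_2\ne0$, then $t_2=\lambda t_1$ with
$\lambda=-a_1/a_2$, and the last coordinate gives $\lambda^2=\lambda$. This is
impossible, as $t_2\ne0,t_1$. So $a_2=0$, and then $a_1=a_3=0$.
Lemma~\ref{lem:construct} now gives $K\ge q^{n-6j-2}=q^{n-2}/n^{3/2}$.
\end{proof}

\subsection{Double Error-correcting Codes}

\begin{theorem}\label{th:five}
Let $p\ge5$, $m\ge2$ and $n=p^m$. The largest dimension $K$ of a
translation-invariant $((n,K,5))_q$ stabilizer code satisfies
\begin{equation}\label{eq:five}
\frac{q^{n-16}}{n^{7/3}}<K\le\frac{q^{n-2}}{n^{7/3}},
\end{equation}
with equality on the right when $n$ is a power of $q^6$. Consequently, among
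such codes of $p$-power length with $K>1$ and $K\ge q^{n-14j-2}$, the maximal
length is $q^{6j}$, for every $j\ge1$.
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:seven}. For the lower bound let
$j=\lceil m/(6e)\rceil$, and let $L_3$ be the cubic extension of $L$, with norm
$N$ and trace $\Tr$ to $L$. Write $t^\#=t^{\sigma+\sigma^2}$, so that
$N(t)=t\,t^\#$, and put
\[
P(t)=(1,t,t^\#,N(t))\in F\times L_3\times L_3\times L .
\]
For $j=1$ these are the affine points of a twisted tensor product code,
see~\cite{betten08}. Let $\Gamma$ be any $\F_p$-subspace of $L_3$ of dimension
$m$. Here $\rho=1+7j$ and $\delta=3$. Condition iii) holds, since $m(p-1)\ge8$
and $2+14\lceil m/6\rceil<5^m$. Condition i) follows from the identities
\begin{align}
(t+u)^\#&=t^\#+u^{\sigma^2}t^\sigma+u^\sigma t^{\sigma^2}+u^\#,\label{eq:sharp}\\
N(t+u)&=N(t)+\Tr(u\,t^\#)+\Tr(u^\#t)+N(u).\nonumber
\end{align}

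To check ii), suppose that $\sum_{i=1}^4a_iP(t_i)=0$ with $a_i\in F$ and
distinct $t_i$. By i) we may take $t_4=0$. For $i\le3$ put $y_i=1/t_i$ and
$c_i=a_iN(t_i)\in L$. Then $c_iy_i=a_it_i^\#$ and $c_iy_i^\#=a_it_i$, so the
last three coordinates of the relation give
\[
\sum_{i=1}^3c_i\,(1,y_i,y_i^\#)=0 .
\]
The two middle terms on the right of \eqref{eq:sharp} are $L$-linear in $t$, so
we may translate once more. With $u_i=y_i-y_3$ we obtain
\[
c_1u_1+c_2u_2=0,\qquad c_1u_1^\#+c_2u_2^\#=0,
\]
where $u_1$ and $u_2$ are distinct and nonzero. If $c_2\ne0$, then
$u_2=\lambda u_1$ with $\lambda=-c_1/c_2\in L$. Hence $u_2^\#=\lambda^2u_1^\#$,
and the second equation gives $\lambda^2=\lambda$, a contradiction. So $c_2=0$,
and then $c_1=c_3=0$. It follows that $a_1=a_2=a_3=0$, and the first coordinate
of the relation gives $a_4=0$.

Lemma~\ref{lem:construct} yields $K\ge q^{n-2-14j}$. Since $q^{6j}<q^6n$, this
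proves the left side of \eqref{eq:five}. If $n$ is a power of $q^6$, then
$n=q^{6j}$ and the two bounds coincide. The statement on the maximal length
follows, because \eqref{eq:seven} and $K\ge q^{n-14j-2}$ force $n\le q^{6j}$.
\end{proof}

At $n=q^6$ and $p\ge5$, the Hamming bound exceeds the dimension $q^{n-16}$ of
this code by a factor less than $2.2$. The dimension of a stabilizer code is a
power of $p$, so the code is optimal among all stabilizer codes of its length
and distance. The two bounds separate at greater lengths. For $q=5$ and
$n=5^{12}$, the Hamming bound requires a redundancy of $28$ qudits, whereas the
least redundancy of a translation-invariant code is exactly $30$.

\begin{thebibliography}{10}

\bibitem{aly07}
S.A. Aly.
\newblock A note on quantum {H}amming bound.
\newblock arXiv:0711.4603, 2007.

\bibitem{berman67}
S.D. Berman.
\newblock On the theory of group codes.
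\newblock {\em Cybernetics}, 3(1):25--31, 1967.

\bibitem{betten08}
A.~Betten.
\newblock Twisted tensor product codes.
\newblock {\em Des. Codes Cryptogr.}, 47:191--219, 2008.

\bibitem{chevalley35}
C.~Chevalley.
\newblock D\'emonstration d'une hypoth\`ese de {M}.~{A}rtin.
\newblock {\em Abh. Math. Sem. Univ. Hamburg}, 11:73--75, 1935.

\bibitem{dumer95}
I.~Dumer.
\newblock Nonbinary double-error-correcting codes designed by means of
  algebraic varieties.
\newblock {\em IEEE Trans. Inform. Theory}, 41(6):1657--1666, 1995.

\bibitem{gottesman97}
D.~Gottesman.
\newblock Stabilizer codes and quantum error correction.
\newblock Ph.D. thesis, Caltech, arXiv:quant-ph/9705052, 1997.

\bibitem{griffiths79}
P.~Griffiths and J.~Harris.
\newblock Algebraic geometry and local differential geometry.
\newblock {\em Ann. Sci. \'Ecole Norm. Sup.}, 12:355--452, 1979.

\bibitem{grishin26}
V.~Grishin and A.L. Zabokritskiy.
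\newblock The strengthened quantum {H}amming bound of {Y}u, {L}ai, and {O}h.
\newblock arXiv:2610.30088, 2026.

\bibitem{ketkar06}
A.~Ketkar, A.~Klappenecker, S.~Kumar, and P.K. Sarvepalli.
\newblock Nonbinary stabilizer codes over finite fields.
\newblock {\em IEEE Trans. Inform. Theory}, 52(11):4892--4914, 2006.

\bibitem{pavese23}
F.~Pavese.
\newblock On 4-general sets in finite projective spaces.
\newblock arXiv:2305.13838, 2023.

\bibitem{rains99}
E.M. Rains.
\newblock Nonbinary quantum codes.
\newblock {\em IEEE Trans. Inform. Theory}, 45:1827--1832, 1999.

\bibitem{yekhanin26}
S.~Yekhanin.
\newblock Nonlinear fixed-distance codes via real lifts of moment
  configurations.
\newblock arXiv:2610.19960, 2026.

\bibitem{yekhanin04}
S.~Yekhanin and I.~Dumer.
\newblock Long nonbinary codes exceeding the {G}ilbert--{V}arshamov bound for
  any fixed distance.
\newblock {\em IEEE Trans. Inform. Theory}, 50(10):2357--2362, 2004.

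\bibitem{zhang26a}
Y.-X. Zhang and J.-L. Chen.
\newblock Degeneracy cannot violate the quantum {H}amming bound.
\newblock arXiv:2606.15558, 2026.

\bibitem{zhang26b}
Y.-X. Zhang and J.-L. Chen.
\newblock The quantum {H}amming bound in arbitrary local dimension.
\newblock arXiv:2606.22538, 2026.

\end{thebibliography}

\newpage
\section{Appendix}

\section*{Translation-Invariant Stabilizer Codes with Minimum Distance $d$}

For $d\ge6$ we do not know whether the exponent in Theorem~\ref{th:main} is
attained. The codes of~\cite{yekhanin04} have that exponent, but they are not
required to be translation-invariant. The familiar extended BCH codes show that
the exponent cannot be raised beyond $d-2$.

\begin{lemma}\label{lem:bch}
Let $d\ge4$, $p\ge d-1$ and $n=q^{2j}$ with $j\ge2$. The largest dimension $K$
of a translation-invariant $((n,K,d))_q$ stabilizer code satisfies
\begin{equation}
\frac{q^{n-2}}{n^{d-2}}\le K\le\frac{q^{n-2}}{n^{d-3+1/(d-2)}} .
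\end{equation}
\end{lemma}
\begin{proof}
The upper bound is Theorem~\ref{th:main}. For the lower bound, put $\ell=d-2$,
let $\Gamma$ be the additive group of $L=\F_{q^{2j}}$, and apply
Lemma~\ref{lem:construct} to
\[
P(t)=(1,t,\dots,t^\ell)\in F\times L^\ell .
\]
Condition i) is the binomial theorem, and condition ii) follows from the
Vandermonde determinant. We have $\delta=\ell$, $\rho=1+\ell j$ and
$m=2ej\ge4$. Hence $2\delta<m(p-1)$ and
$2\rho=2+2\ell j<(1+\ell)^{2j}\le n$, which is condition iii). The resulting
code has $K\ge q^{n-2-2\ell j}=q^{n-2}/n^{\ell}$.
\end{proof}

Thus, for translation-invariant stabilizer codes of length $p^m$ with
$p\ge d-1$, the best exponent is within one of the BCH value $d-2$. For large
$d$ this is nearly twice the exponent in the quantum Hamming bound.

\end{document}
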